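\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\las}{\mathrm{lasso}}
\newcommand{\hS}{\widehat S}
\newcommand{\hb}{\widehat\beta}

\title{The Statistical Price of Competition:\\ Sharp Limits of Variable Selection for Arbitrary Effect Sizes}
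\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can stronger effects make variable selection harder for \emph{every} method, and not only for the Lasso? We show that they can, by determining the statistical limit of variable selection for arbitrary effect sizes, under an i.i.d.\ Gaussian design with Gaussian noise. Suppose that the sparsity $k$ is large, but small relative to both the sample size $n$ and the dimension $p$. Let $V_m$ be the energy of the noise plus that of all but the $m$ largest effects, and let $m^\star$ minimize $\frac n2\log V_m+m\log(p/k)$. Up to an arbitrarily small relative change in $n$ and to $O(k/\log(p/k))$ variables, the effects that can be selected are exactly the $m^\star$ largest. No procedure finds more unless nearly all of its selections are false, even if it knows the effect sizes. Penalized best subset selection finds this many without knowing them. The least attainable prediction loss is $V_{m^\star}$ in the same sense, and this formula extends to all coefficient vectors, sparse or not, when $\log p\ll n\ll p$ and the signal-to-noise ratio is bounded. For equal effects, the lower bound gives the ``nothing'' half of the all-or-nothing phenomenon for all $1\ll k\ll p$ and every signal-to-noise ratio. When $n\gg\log p$, forward--backward stepwise regression attains the limit in polynomial time if $\log V_m$ is convex, which is a precise form of effect size heterogeneity. When $n\asymp k\log(p/k)$, the Lasso needs at least about $j\log(p/k)$ observations more than the optimum to reach the $j$th effect with few false selections.
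\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
y=X\beta+z,
\end{equation}
where $X$ is an $n\times p$ design, $z$ is noise of variance $\sigma^2$, and $\beta$ has $k$ nonzero entries whose positions we wish to find. The theory of this problem usually describes $\beta$ by its sparsity and one measure of its size. \citet{WYS}, building on \citet{SBC}, showed that such a description misses something essential. At a fixed sparsity, the Lasso can select variables better when the effects are weak and unequal than when they are strong and equal. They named the relevant feature \emph{effect size heterogeneity}, and explained it by a competition among effects of similar size.

Their theorems concern the Lasso, and their explanation rests on its shrinkage. This leaves a basic question open. Is the price of competition a defect of one estimator, or must every method pay it? To answer, one needs to know what the best procedure can do for a \emph{given} list of effect sizes. The same knowledge bears on two further problems that they raised: to measure heterogeneity quantitatively, and to find methods that exploit it.

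We determine this limit for i.i.d.\ Gaussian designs and Gaussian noise, when $k$ is large but small relative to $n$ and $p$. Scale the columns of $X$ to have about unit norm, let $a_1\ge\dots\ge a_k$ be the magnitudes of the effects, and put
\begin{equation}\label{eq:V}
V_m=n\sigma^2+\sum_{j>m}a_j^2 .
\end{equation}
This is the energy that remains once the $m$ largest effects are explained. Let $m^\star$ minimize
\begin{equation}\label{eq:potential}
\frac n2\log V_m+m\log\frac pk .
\end{equation}
Theorem~\ref{thm:lower} shows that no procedure can locate more than a negligible number of the effects beyond the $m^\star$ largest. This is true even if it knows the effect sizes and may report a list polynomially longer than $k$. Theorem~\ref{thm:upper} shows that penalized best subset selection locates almost all of the $m^\star$ largest, with a negligible number of false selections. The two results match up to a factor $1\pm\eta$ in the sample size, for any fixed $\eta>0$, and they put no condition on the effect sizes or on the noise level $\sigma>0$. They also identify $V_{m^\star}$ as the least attainable prediction loss. Theorem~\ref{thm:dense} removes sparsity from this last statement when $\log p\ll n\ll p$ and the signal-to-noise ratio is bounded.

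It follows that competition is a feature of the problem itself. For suitable $n\asymp k\log(p/k)$ and large $k$ and $p/k$, there are two vectors with the same support such that every effect of the second is a thousand times larger than every effect of the first, and yet, at the same noise level, the following holds. For the first, a polynomial-time method finds $99\%$ of the effects with a false discovery proportion below $1\%$. For the second, no method finds $1\%$ of the effects unless $99\%$ of its selections are false (Corollary~\ref{cor:paradox}).

A second perspective compares familiar methods with the optimum. Define the \emph{competition index} $c_j=1/\log(V_{j-1}/V_j)$. It is within $1/2$ of $V_j/a_j^2$, the energy of everything weaker than the $j$th effect in units of that effect. Reaching the $j$th effect takes $2\log(p/k)$ observations times
\begin{itemize}
\item an isotonic average of the indices, for the optimal procedure;
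\item their running maximum $\max_{i\le j}c_i$, for forward--backward stepwise regression, provided $n\gg\log p$;
\item about $c_j+j$, for the Lasso with few false selections, provided $n\asymp k\log(p/k)$.
\end{itemize}
Thus stepwise regression is optimal at every rank exactly when the index is nondecreasing. The Lasso pays an extra charge for each effect that it has already found.

The closest earlier results treat special priors. For binary coefficients, \citet{RXZ} proved an all-or-nothing transition at the sample size conjectured by \citet{GZ}. Their impossibility theorem assumes $k\le p^{1/2-\delta}$ and a sufficiently large signal-to-noise ratio, and they left both restrictions as open problems. Theorem~\ref{thm:lower} removes both for the recovery problem. \citet{LBM} treated i.i.d.\ coefficients from a fixed finite alphabet, in generalized linear models, with $k/p$ vanishing no faster than a small power of $p$. They obtained a staircase formula for the Bayes error, which for the linear model is \eqref{eq:potential} specialized to such priors. The form of the potential is therefore not new. What is new is its validity for arbitrary deterministic effect sizes and at all sparsity levels that are small relative to $n$ and $p$, in finite samples, for selection as well as estimation, and with a procedure that does not know the effect sizes. Exact Bayes formulas in the proportional regime are due to \citet{RP} and \citet{BMDK}; see \citet{Truong} for sublinear scalings with i.i.d.\ priors. \citet{RG} and \citet{SC} give bounds for partial support recovery, and \citet{RTZ} study exact selection with heterogeneous signals.

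That decaying amplitudes help greedy methods is known from multiuser detection \citep{FRG} and from sparse superposition codes \citep{JB,RGV}. The condition that we find for stepwise regression is the one that governs decoding there. \citet{Takeuchi} obtains related thresholds for message passing with a known prior. For equal effects, thresholds for $\ell_1$ methods go back to \citet{DT} and \citet{Wainwright}. We include both methods in order to measure them against the optimum on the same, arbitrary, coefficient vector.

Our lower bound uses neither the conditional second moment method of \citet{RXZ} nor the interpolation of \citet{LBM}. We split the posterior according to \emph{which} effects a posterior draw places correctly, and bound a fractional moment of each piece. The splitting is borrowed from multiple access coding \citep{Gallager}. Bounding the normalizing constant under the planted law is a standard device in planted problems; see \citet{NZ}, and \citet{LPRZ} for a staircase phenomenon in planted subgraphs. The idea that an undecodable signal acts as noise goes back to channel resolvability \citep{HV}.

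\subsection{Organization}
Section~\ref{sec:limit} states the statistical limit. Section~\ref{sec:methods} compares stepwise regression and the Lasso with it, and shows that stronger effects can defeat every method. Section~\ref{sec:proofs} proves the results of Section~\ref{sec:limit}. Section~\ref{sec:illustrations} evaluates the formulas in three examples, and Section~\ref{sec:discussion} lists what remains open. The appendix contains the other proofs.

\section{The Statistical Limit}\label{sec:limit}

We use the following working hypotheses for \eqref{eq:model}.

\smallskip\noindent\textit{Design and noise.} The entries of $X$ are i.i.d.\ $\mathcal N(0,1/n)$. The noise $z\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$.

\smallskip\noindent\textit{Regression coefficients.} Except in Section~\ref{sec:dense}, $\beta$ has a support $S$ of size $k<p$. Its nonzero magnitudes $a_1\ge\dots\ge a_k$ are arbitrary and may depend on $n$ and $p$. We break ties once and for all, and say that the effect of size $a_j$ has \emph{rank} $j$. We write
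\[
\SNR=\frac{\|\beta\|^2}{n\sigma^2},\qquad \Lambda=\log\frac pk,\qquad N=\frac{n}{2\Lambda}.
\]

\noindent\textit{Procedures.} A procedure is a possibly randomized function of $(X,y)$ that returns a set $\hS$ or an estimate $\hb$. We assess it by
\[
\TPP=\frac{|\hS\cap S|}{k},\qquad \FDP=\frac{|\hS\setminus S|}{\max\{|\hS|,1\}},\qquad \cL(\hb)=n\sigma^2+\|\hb-\beta\|^2 .
\]
The loss $\cL$ is $n$ times the squared error of predicting a new observation.

\begin{definition}
For $t>0$, let $m^\star(t)$ be the largest minimizer of $\log V_m+m/t$ over $0\le m\le k$. The \emph{price} of the $j$th effect is
\[
N_j^\star=\max_{0\le l<j}\ \min_{j\le m\le k}\ \frac{m-l}{\log(V_l/V_m)} .
\]
\end{definition}

Thus $m^\star(N)$ minimizes \eqref{eq:potential}. The ratio in the definition is the harmonic mean of $c_{l+1},\dots,c_m$, so $1/N_j^\star$ is the nonincreasing isotonic regression of $1/c_j$.

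\begin{proposition}\label{prop:price}
The prices are nondecreasing in $j$, and $m^\star(t)=\#\{j:N_j^\star\le t\}$. Moreover,
\begin{equation}\label{eq:conservation}
\sum_{j=1}^k\frac1{N_j^\star}=\log(1+\SNR).
\end{equation}
If all magnitudes are equal, then every price equals $k/\log(1+\SNR)$.
\end{proposition}

By \eqref{eq:conservation}, heterogeneity only redistributes prices when $k$ and $\SNR$ are fixed. Equal effects make the first price as high as possible and the last price as low as possible.

\subsection{What no procedure can do}

For a lower bound, the positions of the effects must be unknown. We say that $\beta$ is \emph{randomly placed} if it is a uniformly random permutation of a fixed vector, independent of $(X,z)$. The procedure may know that fixed vector and $\sigma$. If the procedure treats the columns of $X$ symmetrically, the bounds below hold for each fixed $\beta$.

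\begin{theorem}\label{thm:lower}
Let $0<\eta\le1$ and $\Lambda\ge6/\eta$, and let $\beta$ be randomly placed. Put
\[
m=m^\star((1+\eta)N),\qquad R=\frac{300\,k}{\eta^2\Lambda}.
\]
For any procedure, each of the following holds with probability at least $1-e^{-k}$.
\begin{enumerate}
\item[(a)] Either $|\hS|>k(p/k)^{\eta^2/64}$, or $\hS$ contains fewer than $R$ effects of rank greater than $m$.
\item[(b)] With $a_{k+1}=0$, we have
\[
\|\hb-\beta\|^2\ge\sum_{j>m}a_j^2-R\,a_{m+1}^2\qquad\text{and}\qquad \cL(\hb)\ge\Big(1-\frac{600\,k}{\eta^2n}\Big)V_m .
\]
\end{enumerate}
\end{theorem}

There is no condition on $n$, on $\sigma>0$ or on the effect sizes. The first alternative in (a) forces $\FDP\ge1-(k/p)^{\eta^2/64}$. So the weaker effects cannot even be screened into a long list of candidates.

\subsection{An optimal procedure}

Let $\RSS(A)$ be the residual sum of squares of least squares on the variables in $A$. Fix $0<\eta\le1/4$ and put
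\begin{equation}\label{eq:crit}
\crit(A)=\log\RSS(A)+\frac{|A|}{x},\qquad x=(1-\eta)N .
\end{equation}
This is a criterion of extended BIC type \citep{CC}. By \emph{best subset selection} we mean the minimizer $\hS$ of $\crit$ over $|A|\le\eta n/8$, with $\hb$ the least squares fit on $\hS$. It uses neither $\sigma$ nor the effect sizes. It uses $k$ only through $\Lambda$, which is asymptotic to $\log(p/n)$ when $n\asymp k\Lambda$ and $p/k\to\infty$.

\begin{theorem}\label{thm:upper}
There is a constant $C_\eta$ with the following property. Suppose that $\min\{p/k,\,n/k\}\ge C_\eta$, and let $m=m^\star((1-2\eta)N)$. For every $\beta$ and $\sigma$, with probability at least $1-2e^{-k}$, best subset selection
\begin{enumerate}
\item[(a)] selects at most $C_\eta k/\Lambda$ false variables, and misses at most $C_\eta k/\Lambda$ of the $m$ largest effects;
\item[(b)] has loss $\cL(\hb)\le(1+C_\eta k/n)V_m$.
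\end{enumerate}
\end{theorem}

Together, the two theorems determine the optimal trade-off between power and false discoveries.

\begin{corollary}\label{cor:tradeoff}
Let $k\to\infty$ with $k=o(\min\{n,p\})$, and let $\beta$ be randomly placed. Suppose that $m^\star(tN)/k\to u(t)$ for $t$ near $1$, where $u$ is continuous at $1$ and $u(1)>0$. Fix $\nu>0$. For small enough $\eta$, best subset selection has $\TPP\ge u(1)-\nu$ and $\FDP\le\nu$ with probability tending to one. For any procedure, the probability that $\TPP\ge u(1)+\nu$ and $\FDP\le1-\nu$ tends to zero.
\end{corollary}

\begin{corollary}\label{cor:aon}
Let $k\to\infty$ with $k=o(p)$, and let $\beta$ be randomly placed with equal nonzero magnitudes. Put $n^\star=2k\log(p/k)/\log(1+\SNR)$ and fix $\nu>0$.
\begin{enumerate}
\item[(a)] If $n\le(1-\nu)n^\star$, then every estimator has $\E\|\hb-\beta\|^2\ge(1-o(1))\|\beta\|^2$, whatever the value of $\SNR$.
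\item[(b)] If $n\ge(1+\nu)n^\star$ and $k=o(n)$, then for small enough $\eta$, best subset selection has $\TPP\to1$ and $\FDP\to0$ in probability.
\end{enumerate}
\end{corollary}

Both corollaries are immediate from the theorems. For the second, Proposition~\ref{prop:price} shows that for small $\eta$ the rank $m$ equals $0$ in case (a) and $k$ in case (b).

\subsection{Coefficients that are not sparse}\label{sec:dense}

The potential makes sense for any $\beta\in\R^p$. Let $a_1\ge\dots\ge a_p\ge0$ be all of its magnitudes, and define $V_m$ and $m^\star(t)$ with $m$ ranging over $0,\dots,p$. In this subsection only, $k$ denotes $\lceil n/\sqrt{\log(p/n)}\rceil$, and $\Lambda$ and $N$ are computed from it. Then $N\sim n/(2\log(p/n))$, and best subset selection depends only on the data and $\eta$.

\begin{theorem}\label{thm:dense}
Suppose that $p/n\to\infty$, $n/\log p\to\infty$ and $\SNR$ is bounded. Let $\beta\in\R^p$ be otherwise arbitrary, and fix $0<\eta\le1/4$.
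\begin{enumerate}
\item[(a)] If $\beta$ is randomly placed and given independent uniform signs, then every estimator has $\cL(\hb)\ge(1-o_{\PP}(1))\,V_{m^\star((1+\eta)N)}$.
\item[(b)] Best subset selection has $\cL(\hb)\le(1+o_{\PP}(1))\,V_{m^\star((1-2\eta)N)}$.
\end{enumerate}
\end{theorem}

In this regime the sparsity of $\beta$ plays no role. The difficulty of the problem is determined by the curve $m\mapsto\log V_m$.

\section{Stepwise Regression and the Lasso}\label{sec:methods}

We return to $k$-sparse coefficients and introduce two more sequences of prices,
\[
N_j^{\step}=\max_{i\le j}c_i,\qquad N_j^{\las}=j+\frac{V_j}{a_j^2}.
\]
Let $m^{\step}(t)$ and $m^{\las}(t)$ count the respective prices that are at most $t$.

\begin{proposition}\label{prop:compare}
Both sequences are nondecreasing, and for every $j$,
\[
N_j^\star\le N_j^{\step}\le N_j^{\las},\qquad N_j^{\las}-N_j^\star\ge\frac j2 .
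\]
Moreover, $N_j^\star=N_j^{\step}$ for all $j$ if and only if $c_1\le\dots\le c_k$, that is, if and only if $\log V_m$ is convex in $m$.
\end{proposition}

By \emph{stepwise regression} we mean the following local search for \eqref{eq:crit}, in the style of \citet{Zhang}. Start from $A=\emptyset$. As long as deleting a variable lowers $\crit$, make the best deletion. Then make the best addition, if it lowers $\crit$ by at least $1/n$, and return to deleting. If there is no such addition, stop and fit least squares on $A$.

\begin{theorem}\label{thm:step}
There is a constant $C_\eta$ with the following property. Suppose that $\min\{p/k,\,n/k,\,N\}\ge C_\eta$, and put $m_-=m^{\step}((1-2\eta)N)$ and $m_+=m^{\step}(N)$. With probability at least $1-2e^{-k}$, stepwise regression stops after at most $n\log(3+3\,\SNR)$ additions, and
\begin{enumerate}
\item[(a)] the number of false variables selected, the number of effects of rank at most $m_-$ missed, and the number of effects of rank greater than $m_+$ selected are each at most $C_\eta k/\Lambda$;
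\item[(b)] $(1-C_\eta k/n)V_{m_+}\le\cL(\hb)\le(1+C_\eta k/n)V_{m_-}$.
\end{enumerate}
\end{theorem}

So stepwise regression stops at the first local minimum of the potential, while the statistical limit is its global minimum. If $\log V_m$ is convex, the two coincide. In that case a method that is polynomial in $n$, $p$ and $\log(2+\SNR)$ does as well as any procedure, including those that know the effect sizes.

For the Lasso, which minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$, we restrict attention to the window $n\asymp k\log(p/k)$.

\begin{proposition}\label{prop:lasso}
Let $k\to\infty$ and $p/k\to\infty$, with $k/N$ bounded away from $0$ and $\infty$. Fix $0<\eta\le1/4$ and $\nu>0$. There is $\epsilon>0$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] At every $\lambda>0$ where the Lasso selects at most $\epsilon k$ false variables, it selects at most $\nu k$ effects of rank greater than $m^{\las}((1+\eta)N)$.
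\item[(b)] At a suitable deterministic $\lambda$, it selects at most $\nu k$ false variables and misses at most $\nu k$ of the $m^{\las}((1-\eta)N)$ largest effects.
\end{enumerate}
\end{proposition}

This separates the two causes that were mixed in the phenomenon of \citet{WYS}. The term $j$ in $N_j^{\las}$ comes from shrinkage, and it can be avoided. The term $V_j/a_j^2$ comes from competition, and the optimal procedure can only average it over ranks. The next result shows how much damage competition can do.

\begin{corollary}\label{cor:paradox}
For any $M\ge1$ and $0<\nu<1/2$, there are constants $\kappa$ and $C$ with the following property. Suppose that $\min\{k,\,p/k\}\ge C$ and $n=\lceil2k\Lambda/\kappa\rceil$, and let $\sigma>0$. Then there are $k$-sparse vectors $\beta^{\rm weak}$ and $\beta^{\rm strong}$ with a common support $S$ and
\[
\min_{j\in S}|\beta_j^{\rm strong}|\ge M\max_{j\in S}|\beta_j^{\rm weak}|
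\]
for which the following hold.
\begin{enumerate}
\item[(a)] For $\beta^{\rm weak}$, stepwise regression with $\eta=\nu/8$ has $\TPP\ge1-\nu$ and $\FDP\le\nu$, with probability at least $1-2e^{-k}$.
\item[(b)] For $\beta^{\rm strong}$, randomly placed, any procedure has $\TPP\le\nu$ or $\FDP\ge1-\nu$, with probability at least $1-e^{-k}$.
\end{enumerate}
\end{corollary}

The corollary covers sublinear sparsity, and also linear sparsity with a small enough ratio $k/p$.

\subsection{Proof of Corollary~\ref{cor:paradox}}

Put $\eta=\nu/8$, $u=1-\nu/2$ and $v=1-2\eta$. Then $(1+\eta)u/v<1$, so we can choose $\kappa$ so large that
\begin{equation}\label{eq:kappa}
(1+\eta)\log\Big(1+2M^2\,\frac\kappa v\,e^{1+u\kappa/v}\Big)<\kappa .
\end{equation}
We have $N\ge k/\kappa$, and $\kappa N/k\to1$ as $C\to\infty$. Put $c=vN$, which exceeds $1$ for large $C$, and $m_0=\lceil uk\rceil$.

Define the weak magnitudes by $a_j^2=n\sigma^2/(k+c)$ for $j>m_0$, and by $V_j=V_{m_0}e^{(m_0-j)/c}$ for $0\le j\le m_0$. They are nonincreasing, because $a_{m_0}^2\ge n\sigma^2/c$. Also $V_{m_0}\le2n\sigma^2$ and $c_1=\dots=c_{m_0}=(1-2\eta)N$. Thus $m_-\ge m_0$ in Theorem~\ref{thm:step}, which gives (a) for large $C$.

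Give all strong effects the magnitude $Ma_1$. Since $a_1^2\le V_0/c\le2n\sigma^2e^{m_0/c}/c$, the strong vector has
\[
\SNR\le2M^2\,\frac kc\,e^{m_0/c}\le2M^2\,\frac\kappa v\,e^{1+u\kappa/v}.
\]
By \eqref{eq:kappa}, its common price $k/\log(1+\SNR)$ exceeds $(1+\eta)N$ for large $C$. Thus $m=0$ in Theorem~\ref{thm:lower}, which gives (b). \qed

\section{Proofs for the Statistical Limit}\label{sec:proofs}

We use the following inequality twice. Let $\theta$ be a random vector, let $\theta'$ be a conditionally independent draw from its posterior given some data, and let $v$ be a unit vector that depends on those data. Then for every integer $q\ge1$,
\begin{equation}\label{eq:tensor}
\E\langle v,\theta\rangle^{2q}\le\big(\E\langle\theta,\theta'\rangle^{2q}\big)^{1/2}.
\end{equation}
Indeed, let $\mathsf M$ be the posterior mean of $\theta^{\otimes2q}$. The left side is $\E\langle v^{\otimes2q},\mathsf M\rangle\le(\E\|\mathsf M\|^2)^{1/2}$, and $\E\|\mathsf M\|^2=\E\langle\theta,\theta'\rangle^{2q}$.

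\subsection{The lower bound}

We may assume $m<k$. Let $\alpha_j$ be the signed value of the effect of rank $j$. Generate the placement in two stages. First choose disjoint blocks $B_1,\dots,B_k$ of $B=\lfloor p/k\rfloor$ columns each, uniformly at random. Then choose the position $i_j$ of $\alpha_j$ uniformly in $B_j$, independently for each $j$. The result is a uniform placement.

We reveal the blocks and $i_1,\dots,i_m$ to the procedure, and condition on them. The data are then equivalent to $X$ and
\[
w=\sum_{j>m}\alpha_jX_{i_j}+z .
\]
Let $(i'_j)_{j>m}$ be a posterior draw of $(i_j)_{j>m}$, conditionally independent of the truth given the data. Define
\[
\cI=\{j>m:i'_j=i_j\},\qquad \gamma=\frac{\eta^2\Lambda}{32}.
\]

\begin{lemma}\label{lem:overlap}
For every $I\subset\{m+1,\dots,k\}$, we have $\PP(\cI=I)\le e^{-\gamma|I|}$.
\end{lemma}

\begin{proof}
Put $V_I=V_m-\sum_{j\in I}a_j^2$ and $\Delta=\log(V_m/V_I)$. Since the magnitudes are ordered, $V_I\ge V_{m+|I|}$. The minimality of $m$ therefore gives
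\begin{equation}\label{eq:Delta}
\Delta\le\frac{|I|}{(1+\eta)N},\qquad\text{that is,}\qquad \frac n2\Delta\le\frac{|I|\Lambda}{1+\eta}.
\end{equation}
Write $\varphi_V$ for the density of $\mathcal N(0,(V/n)I_n)$. For a candidate placement $\ell=(\ell_j)_{j>m}$, put
\[
L(\ell)=\frac{\varphi_{V_k}\big(w-\sum_{j>m}\alpha_jX_{\ell_j}\big)}{\varphi_{V_m}(w)},\qquad Z=B^{-(k-m)}\sum_\ell L(\ell).
\]
Let $Z_I$ be the part of $Z$ that comes from those $\ell$ that agree with the truth exactly on $I$. Then $\PP(\cI=I)=\E[Z_I/Z]$.

The variable $Z$ is the density of the law of $(X,w)$ with respect to the product of its marginals. Hence $\E Z^{-1}=1$, and $\E Z^{-t}\le1$ for $0<t<1$. Using $Z_I\le Z$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fractional}
\PP(\cI=I)\le\E(Z_I/Z)^{t/2}\le\big(\E Z_I^t\big)^{1/2}.
\end{equation}

Condition on the true positions, the true columns and $z$. In each term of $Z_I$, the columns $X_{\ell_j}$ with $j\notin I$ are distinct and lie off the support. So they are independent Gaussian vectors, and averaging over them raises the variance parameter from $V_k$ to $V_I$. The prior mass of these terms is at most $B^{-|I|}$. Thus the conditional mean of $Z_I$ is at most $B^{-|I|}e^{J}$, where
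\[
J=\log\frac{\varphi_{V_I}\big(w-\sum_{j\in I}\alpha_jX_{i_j}\big)}{\varphi_{V_m}(w)}=\frac n2\Delta+\frac12\sum_{r=1}^n(U_r^2-W_r^2).
\]
Here the pairs $(U_r,W_r)$ are i.i.d., jointly Gaussian with standard marginals, and have correlation $e^{-\Delta/2}$.

Put $\rho=1-e^{-\Delta}$. Since $U_r-W_r$ and $U_r+W_r$ are independent, $\frac12(U_r^2-W_r^2)$ is distributed as $\sqrt\rho$ times a product of two independent standard normals. Therefore
\[
\E e^{tJ}=e^{tn\Delta/2}(1-t^2\rho)^{-n/2}\le e^{t(1+t)n\Delta/2},
\]
where we used $1-t^2\rho\ge(1-\rho)^{t^2}$. The conditional Jensen inequality, \eqref{eq:Delta} and \eqref{eq:fractional} now give
\[
\PP(\cI=I)\le\exp\Big\{-\frac t2|I|\Big(\log B-\frac{1+t}{1+\eta}\Lambda\Big)\Big\}.
\]
Take $t=\eta/2$. Then $(1+t)/(1+\eta)\le1-\eta/4$, while $\log B\ge\Lambda-\log2\ge(1-\eta/8)\Lambda$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
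Replace $\hS$ by the empty set whenever it has more than $ke^{\gamma/2}=k(p/k)^{\eta^2/64}$ elements. Let $u=\lceil R\rceil$, so that $\gamma u\ge9k$. Fix a set $I$ of $u$ ranks greater than $m$; if there is none, there is nothing to prove. By the inequality of arithmetic and geometric means, the number of placements of these effects inside $\hS$ is
\[
\prod_{j\in I}|\hS\cap B_j|\le\Big(\frac{ke^{\gamma/2}}u\Big)^u\le e^{k/e+\gamma u/2}.
\]
Let $\pi(\ell)$ be the posterior probability that $(i_j)_{j\in I}=\ell$. Lemma~\ref{lem:overlap} gives
\[
\E\sum_\ell\pi(\ell)^2=\PP(\cI\supset I)\le2^ke^{-\gamma u}.
\]
By the Cauchy--Schwarz inequality,
\[
\PP\big(i_j\in\hS\text{ for all }j\in I\big)\le\big(e^{k/e+\gamma u/2}\,2^ke^{-\gamma u}\big)^{1/2}.
\]
A union bound over at most $2^k$ sets $I$ gives a total probability of at most $e^{1.25k-\gamma u/4}\le e^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
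Let $\theta$ be $\beta$ with its $m$ largest effects set to zero, and let $\theta'$ be the corresponding posterior draw. The blocks are disjoint, so
\[
\langle\theta,\theta'\rangle=\sum_{j\in\cI}a_j^2\le a_{m+1}^2|\cI| .
\]
Lemma~\ref{lem:overlap} gives $\PP(|\cI|\ge u)\le e^{k-\gamma u}$ for all $u\ge0$. Thus $\gamma|\cI|$ is stochastically smaller than $k$ plus a standard exponential variable, and $\E|\cI|^{2k}\le(3k/\gamma)^{2k}$.

Let $v$ be a unit vector whose span contains $\hb-(\beta-\theta)$. This vector depends only on the data and the revealed positions. We have
\[
\|\hb-\beta\|^2\ge\|\theta\|^2-\langle v,\theta\rangle^2 .
\]
By \eqref{eq:tensor} with $q=k$ and Markov's inequality, $\langle v,\theta\rangle^2\le3e\,k\,a_{m+1}^2/\gamma\le R\,a_{m+1}^2$ with probability at least $1-e^{-k}$. This is the first claim. For the second, \eqref{eq:Delta} with $I=\{m+1\}$ gives $a_{m+1}^2\le V_m/N$, and $R/N=600k/(\eta^2n)$.
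\end{proof}

\subsection{The upper bound}\label{sec:upperproof}

Relabel the variables so that $S=\{1,\dots,k\}$ and $|\beta_j|=a_j$. Treat the noise as a column with index $0$, by setting
\[
\bar X=\Big[\frac z{\sqrt n\,\sigma},\,X\Big],\qquad\bar\beta=(\sqrt n\,\sigma,\beta),\qquad\bar S=S\cup\{0\}.
\]
Then $y=\bar X\bar\beta$, and $\bar X$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. For a set $A$ of variables, write
\[
T=A\cap S,\qquad F=A\setminus S,\qquad f=|F|,\qquad V(A)=n\sigma^2+\sum_{j\notin A}\beta_j^2 .
\]
Constants $C_\eta$ may change from line to line. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:design}
There is an absolute constant $C_0$ with the following property. Put $\delta_f=C_0\sqrt{(k+f\Lambda)/n}$. If $p/k$ and $n/k$ are large enough in terms of $\eta$, then the following hold together with probability at least $1-2e^{-k}$.
\begin{enumerate}
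\item[(i)] For every $F\subset S^c$ with $\delta_f\le1/2$, we have $\|\bar X_{\bar S\cup F}^\top\bar X_{\bar S\cup F}-I\|\le\delta_f$.
\item[(ii)] For every $A$ with $|A|\le\eta n/8$, we have
\[
\log\frac{\RSS(T)}{\RSS(A)}\le\Big(1+\frac\eta2\Big)\frac fN+\frac{8k}n .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ls}
Assume (i), and let $A$ satisfy $\delta=\delta_f\le1/2$. Let $b$ be the least squares fit on $A$, with residual $r$. Then:
\begin{enumerate}
\item[(a)] $(1-\delta)V(A)\le\RSS(A)\le(1+\delta)V(A)$.
\item[(b)] Both $\|b_A-\beta_A\|$ and $\|X_{S\setminus T}^\top r-\beta_{S\setminus T}\|$ are at most $2\delta\sqrt{V(A)}$. In particular, $V(A)\le\cL(b)\le(1+4\delta^2)V(A)$.
\item[(c)] For $D\subset A$, the difference $\RSS(A\setminus D)-\RSS(A)$ lies between $(1-\delta)\|b_D\|^2$ and $(1+\delta)\|b_D\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
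Work on the event of Lemma~\ref{lem:design}, and let $A=T\cup F$ be the selected set. Since $\crit(A)\le\crit(T)$ and $1/x\ge(1+\eta)/N$, part (ii) gives
\[
(1+\eta)\frac fN\le\Big(1+\frac\eta2\Big)\frac fN+\frac{8k}n .
\]
Hence $f\le8k/(\eta\Lambda)$. Part (ii) also gives $\crit(T)\le\crit(A)+8k/n$.

Let $D=\{1,\dots,m\}\setminus T$, $u=|D|$ and $T'=T\cup D$. The set $T'$ is feasible, so $\crit(A)\le\crit(T')$. Therefore
\begin{equation}\label{eq:hatDelta}
\widehat\Delta:=\log\frac{\RSS(T)}{\RSS(T')}\le\frac ux+\frac{8k}n .
\end{equation}
Put $q=\|\beta_D\|^2/V(T')$. We have $V(T')\le V_m$ and $\|\beta_D\|^2\ge V_{m-u}-V_m$. So the minimality of $m$ gives
\begin{equation}\label{eq:popDelta}
\Delta:=\log\frac{V(T)}{V(T')}=\log(1+q)\ge\log\frac{V_{m-u}}{V_m}\ge\frac u{(1-2\eta)N}\ge(1+\eta)\frac ux .
\end{equation}

To compare the two quantities, apply Lemma~\ref{lem:ls} to $T'$, with $\delta=\delta_0$. It gives
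\[
e^{\widehat\Delta}-1\ge\frac{1-\delta}{1+\delta}\big(\sqrt q-2\delta\big)_+^2 .
\]
Also $q\le(1+\eta/4)(\sqrt q-2\delta)_+^2+20\delta^2/\eta$. When $n/k$ is large, these imply
\[
q\le\Big(1+\frac\eta2\Big)\big(e^{\widehat\Delta}-1\big)+C_\eta\frac kn,\qquad\text{and hence}\qquad\Delta\le\Big(1+\frac\eta2\Big)\widehat\Delta+C_\eta\frac kn
\]
by Bernoulli's inequality. Combining this with \eqref{eq:hatDelta} and \eqref{eq:popDelta}, we get $u/x\le C_\eta k/n$ and then $\Delta\le C_\eta k/n$. The first bound says $u\le C_\eta k/\Lambda$, which completes (a). The second gives $V(A)=V(T)\le(1+C_\eta k/n)V_m$. Since $\delta_f^2\le C_\eta k/n$, Lemma~\ref{lem:ls}(b) yields (b).
\end{proof}

\subsection{Removing sparsity}

We show that the effects beyond rank $k$ are, for our purposes, extra noise.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Best subset selection is equivariant under signed permutations of the columns. So in both parts we may take $\beta$ to be a uniformly random signed permutation of a fixed vector. Write $\beta=\beta^\circ+\theta$, where $\beta^\circ$ holds the $k$ leading entries. We have $k\to\infty$, $k=o(n)$ and $k/N\to\infty$. Since $m^\star(t)\le t\log(1+\SNR)$, the two minimizers in the theorem are eventually smaller than $k$.

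Let $P$ be the law of $(\beta^\circ,X,y)$. Let $P_0$ be its law when $X\theta+z$ is replaced by an independent $\mathcal N(0,(V_k/n)I_n)$ vector. Under $P_0$ the model is $k$-sparse, with the same $V_0,\dots,V_k$ and with loss
\[
\cL_0(\hb)=V_k+\|\hb-\beta^\circ\|^2 .
\]
Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}(b) apply to it; their proofs do not require the $k$ leading entries to be nonzero. They give the two claimed bounds for $\cL_0$, outside events of $P_0$-probability at most $2e^{-k}$. It remains to pass from $P_0$ to $P$, and from $\cL_0$ to $\cL$.

\smallskip\noindent\textit{A moment bound.} Condition on the positions and signs of the leading entries, and let $p'=p-k$. For two independent prior draws $\theta,\theta'$, put $\rho=\langle\theta,\theta'\rangle/V_k$. We claim that for every constant $b>0$,
\begin{equation}\label{eq:mgf}
\E e^{bn|\rho|}\le2e^{o(k)} .
\end{equation}
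Put $\tau=bn/V_k$ and $\omega_{il}=\cosh(\tau a_ia_l)-1$ for $i,l>k$. Averaging over the signs gives $\E e^{\pm bn\rho}=\E\prod_i(1+\omega_{i\pi(i)})$, where $\pi$ is a uniform permutation. The probability that $\pi$ takes $j$ prescribed values at $j$ prescribed points is at most $(p'-j)!/p'!\le(e/p')^j$. Expanding the product therefore gives
\[
\E e^{\pm bn\rho}\le\exp\Big(\frac e{p'}\sum_{i,l}\omega_{il}\Big).
\]
Now $\cosh t-1\le t^2e^{|t|}$, $\tau\|\theta\|^2\le bn$, and $\tau a_{k+1}^2\le b\,\SNR\cdot n/k=O(\sqrt{\log(p/n)})$. So the exponent is at most $(n^2/p)\,e^{O(\sqrt{\log(p/n)})}=o(k)$. This proves \eqref{eq:mgf}.

\smallskip\noindent\textit{From $P_0$ to $P$.} Let $L_\theta$ be the likelihood ratio with respect to $P_0$ for a fixed $\theta$. Let $Z=dP/dP_0$ be its prior average. Mehler's formula, applied to each observation, gives
\[
\E_{P_0}[L_\theta L_{\theta'}]=(1-\rho)^{-n};
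\]
this identity is also the starting point of \citet{RXZ}. Since $|\rho|\le\SNR/(1+\SNR)$, we have $(1-\rho)^{-n}\le e^{b_0n|\rho|}$ for any constant $b_0\ge1+\SNR$. By \eqref{eq:mgf}, $\E_{P_0}Z^2\le2e^{o(k)}$. By the Cauchy--Schwarz inequality, an event of $P_0$-probability at most $2e^{-k}$ has $P$-probability tending to zero.

\smallskip\noindent\textit{From $\cL_0$ to $\cL$.} Fix $\nu>0$. Let $Z_\nu$ be the part of $Z$ that comes from those $\theta'$ with $|\langle\theta,\theta'\rangle|\ge\nu V_k$, where $\theta$ is the truth. Under the true model,
\[
\E Z_\nu=\E\big[(1-\rho)^{-n}\mathbf 1_{\{|\rho|\ge\nu\}}\big]\le e^{-n\nu}\,\E e^{(b_0+1)n|\rho|}\to0 .
\]
As in \eqref{eq:fractional}, a posterior draw $\theta'$ has $|\langle\theta,\theta'\rangle|\ge\nu V_k$ with probability at most $(\E Z_\nu)^{1/2}$. Since $|\langle\theta,\theta'\rangle|\le V_k$, it follows that $\E\langle\theta,\theta'\rangle^2=o(V_k^2)$ for a posterior draw. Now \eqref{eq:tensor} with $q=1$ gives
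\[
|\langle\hb-\beta^\circ,\theta\rangle|\le o_{\PP}(1)\sqrt{V_k}\,\|\hb-\beta^\circ\|\le o_{\PP}(1)\,\cL_0(\hb).
\]
Finally, $\cL(\hb)=\cL_0(\hb)-2\langle\hb-\beta^\circ,\theta\rangle$. This completes the proof.
\end{proof}

\section{Illustrations}\label{sec:illustrations}

Table~\ref{tab:prices} evaluates the three prices for three families of effect sizes. Multiplying an entry by $2\log(p/k)$ gives the sample size at which the $j$th effect is reached, in the sense and under the hypotheses of the results above.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Effect sizes & Optimal & Stepwise & Lasso\\
\midrule
Equal & $k/\log(1+\SNR)$ & $k(1+1/\SNR)$ & $k(1+1/\SNR)$\\
Geometric & $c$ & $c$ & $c+j$\\
Power law & $j/(2\alpha-1)$ & $j/(2\alpha-1)$ & $2\alpha j/(2\alpha-1)$\\
\bottomrule
\end{tabular}
\caption{The price of the $j$th effect, to leading order for large $j$.}\label{tab:prices}
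\end{table}

\textit{Equal effects.} The competition index decreases with the rank, so the first effect is the hardest one for a greedy method. Stepwise regression gains nothing over the Lasso. At $\SNR=10$, both need about $2.6$ times the optimal sample size.

\textit{Geometric effects.} Let $V_j=V_0e^{-j/c}$, so that $\log(1+\SNR)=k/c$. The optimal price is the same as for equal effects of the same total energy, but stepwise regression now attains it. To reach the last effect, the Lasso needs about $1+\log(1+\SNR)$ times the optimal sample size.

\textit{Power laws.} Let $a_j=j^{-\alpha}$ with $\alpha>1/2$, and $n\sigma^2=\sum_{j>k}j^{-2\alpha}$. Then $V_m=\sum_{i\ge1}(m+i)^{-2\alpha}$ is a sum of log-convex sequences, hence log-convex, and stepwise regression is optimal. The Lasso needs $2\alpha$ times as many observations. In this family, more heterogeneity lowers the price paid by the Lasso, in agreement with \citet{WYS}. At the same time, it makes the Lasso less efficient relative to the optimum.

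\section{Discussion}\label{sec:discussion}

For Gaussian designs with $k$ small relative to $n$ and $p$, the curve $m\mapsto\log V_m$ is a quantitative description of effect size heterogeneity. Its convex minorant determines what can be selected by any procedure. Its convexity determines whether stepwise regression is optimal at every rank.

Several questions are not settled here. When the curve is not convex, we do not prove that the gap between the stepwise and optimal prices is a computational barrier for other algorithms. Our bounds leave a factor $1\pm\eta$ in the sample size, so they do not describe the critical window, and they do not address exact recovery of the support. The upper bounds require $k$ to be small relative to $n$. When $k$ and $n$ are comparable, the cost of estimating the amplitudes should enter the potential, and the noiseless problem belongs to that theory. Finally, all of our proofs use the Gaussian design. It would be useful to know the corresponding prices for correlated predictors.

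{\small
\begin{thebibliography}{99}
\bibitem[Barbier et al.(2020)]{BMDK} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans.\ Inform.\ Theory}, 66, 2020.
\bibitem[Chen and Chen(2008)]{CC} J.~Chen and Z.~Chen. Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika}, 95, 2008.
\bibitem[Davidson and Szarek(2001)]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem[Donoho and Tanner(2009)]{DT} D.~L. Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J.\ Amer.\ Math.\ Soc.}, 22, 2009.
\bibitem[Fletcher et al.(2009)]{FRG} A.~K. Fletcher, S.~Rangan, and V.~K. Goyal. On-off random access channels: A compressed sensing framework. arXiv:0903.1022, 2009.
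\bibitem[Gallager(1985)]{Gallager} R.~G. Gallager. A perspective on multiaccess channels. \emph{IEEE Trans.\ Inform.\ Theory}, 31, 1985.
\bibitem[Gamarnik and Zadik(2017)]{GZ} D.~Gamarnik and I.~Zadik. High dimensional regression with binary coefficients. Estimating squared error and a phase transition. In \emph{COLT}, 2017.
\bibitem[Gordon(1985)]{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J.\ Math.}, 50, 1985.
\bibitem[Han and Verd\'u(1993)]{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans.\ Inform.\ Theory}, 39, 1993.
\bibitem[Joseph and Barron(2014)]{JB} A.~Joseph and A.~R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans.\ Inform.\ Theory}, 60, 2014.
\bibitem[Lee et al.(2025)]{LPRZ} D.~Lee, F.~Pernice, A.~Rajaraman, and I.~Zadik. The fundamental limits of recovering planted subgraphs. In \emph{COLT}, 2025.
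\bibitem[Luneau et al.(2020)]{LBM} C.~Luneau, J.~Barbier, and N.~Macris. Information theoretic limits of learning a sparse rule. In \emph{NeurIPS}, 2020.
\bibitem[Niles-Weed and Zadik(2021)]{NZ} J.~Niles-Weed and I.~Zadik. It was ``all'' for ``nothing'': Sharp phase transitions for noiseless discrete channels. In \emph{COLT}, 2021.
\bibitem[Reeves and Gastpar(2013)]{RG} G.~Reeves and M.~Gastpar. Approximate sparsity pattern recovery: Information-theoretic lower bounds. \emph{IEEE Trans.\ Inform.\ Theory}, 59, 2013.
\bibitem[Reeves and Pfister(2019)]{RP} G.~Reeves and H.~D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans.\ Inform.\ Theory}, 65, 2019.
\bibitem[Reeves et al.(2019)]{RXZ} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.
\bibitem[Roy et al.(2022)]{RTZ} S.~Roy, A.~Tewari, and Z.~Zhu. High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508, 2022.
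\bibitem[Rush et al.(2017)]{RGV} C.~Rush, A.~Greig, and R.~Venkataramanan. Capacity-achieving sparse superposition codes via approximate message passing decoding. \emph{IEEE Trans.\ Inform.\ Theory}, 63, 2017.
\bibitem[Scarlett and Cevher(2017)]{SC} J.~Scarlett and V.~Cevher. Limits on support recovery with probabilistic models: An information-theoretic framework. \emph{IEEE Trans.\ Inform.\ Theory}, 63, 2017.
\bibitem[Su et al.(2017)]{SBC} W.~Su, M.~Bogdan, and E.~Cand\`es. False discoveries occur early on the Lasso path. \emph{Ann.\ Statist.}, 45, 2017.
\bibitem[Takeuchi(2024)]{Takeuchi} K.~Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320, 2024.
\bibitem[Truong(2021)]{Truong} L.~V. Truong. Fundamental limits and algorithms for sparse linear regression with sublinear sparsity. arXiv:2101.11156, 2021.
\bibitem[Wainwright(2009)]{Wainwright} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans.\ Inform.\ Theory}, 55, 2009.
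\bibitem[Wang et al.(2020)]{WYS} H.~Wang, Y.~Yang, and W.~J. Su. The price of competition: Effect size heterogeneity matters in high dimensions. arXiv:2007.00566, 2020.
\bibitem[Zhang(2011)]{Zhang} T.~Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans.\ Inform.\ Theory}, 57, 2011.
\end{thebibliography}
}

\appendix
\section{Technical Proofs}

\subsection{Properties of the prices}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
We have $m^\star(t)\ge j$ if and only if, for every $l<j$, some $m\ge j$ satisfies $\log V_m+m/t\le\log V_l+l/t$. This says exactly that $N_j^\star\le t$, and the first two claims follow.

Let $\Gamma$ be the greatest convex minorant of $m\mapsto\log V_m$. The largest minimizer of $\Gamma(m)+m/t$ is a vertex of $\Gamma$, so it equals $m^\star(t)$. It is at least $j$ if and only if $\Gamma(j-1)-\Gamma(j)\ge1/t$. Hence
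\[
1/N_j^\star=\Gamma(j-1)-\Gamma(j).
\]
Summing gives \eqref{eq:conservation}, since $\Gamma$ agrees with $\log V$ at $0$ and $k$. For equal effects $\log V_m$ is concave, so $\Gamma$ is linear.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Put
\begin{equation}\label{eq:G}
G(\lambda)=n\sigma^2+\sum_{j=1}^k\min\{a_j^2,\lambda^2\}.
\end{equation}
Then $G$ is nondecreasing, $G(\lambda)/\lambda^2$ is decreasing, and $N_j^{\las}=G(a_j)/a_j^2$. So $N_j^{\las}$ is nondecreasing in $j$, as is $N_j^{\step}$ by definition.

Taking $m=j$ in the definition of $N_j^\star$ bounds it by the largest harmonic mean of $c_{l+1},\dots,c_j$. This is at most $N_j^{\step}$. The inequality $1/\log(1+t)\le1/t+1/2$ gives $c_i\le V_i/a_i^2+1/2\le N_i^{\las}$, so $N_j^{\step}\le N_j^{\las}$. The same inequality and $V_l\ge V_j+(j-l)a_j^2$ give
\[
\frac{j-l}{\log(V_l/V_j)}\le\frac{V_j}{a_j^2}+\frac{j-l}2 .
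\]
Hence $N_j^\star\le N_j^{\las}-j/2$.

If $c_j$ is nondecreasing, then $\Gamma=\log V$ and $N_j^\star=c_j=N_j^{\step}$. Conversely, suppose that $N_j^\star=N_j^{\step}$ for all $j$. Then \eqref{eq:conservation} gives $\sum_j1/N_j^{\step}=\sum_j1/c_j$, which forces $c_j=N_j^{\step}$ for all $j$.
\end{proof}

\subsection{Lemmas on the design}

We use two standard facts. First, for $f\ge1$,
\begin{equation}\label{eq:binom}
\log\binom pf\le f\Lambda+f\log\frac{ek}f\le f\Lambda+k .
\end{equation}
Second, let $H$ be an $r\times s$ standard Gaussian matrix with $r\ge s$. Its largest singular value exceeds $\sqrt r+\sqrt s+t$ with probability at most $e^{-t^2/2}$, and its smallest falls below $\sqrt r-\sqrt s-t$ with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{DS}.

\begin{proof}[Proof of Lemma~\ref{lem:design}]
For (i), apply the singular value bounds to $\sqrt n\,\bar X_{\bar S\cup F}$ with $t^2/2=f\Lambda+f+3k+2$. By \eqref{eq:binom}, the total failure probability is at most $\sum_{f\ge0}2e^{-f-2k-2}\le e^{-k}$. Since $\Lambda\ge1$, the resulting bound on the Gram matrix is at most $\delta_f$ for a large enough absolute constant $C_0$.

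For (ii), we may assume $f\ge1$. Given $(X_S,z)$, the projections of the columns of $X_F$ span a uniformly random subspace of the orthogonal complement of the span of $X_T$. Hence $Y=\RSS(A)/\RSS(T)$ has the $\mathrm{Beta}(a,f/2)$ distribution, with $a=(n-|A|)/2$. Put $\epsilon=\eta/8$ and $\vartheta=(1-2\epsilon)n/2$, so that $a-\vartheta\ge\epsilon n/2\ge1$. The digamma function satisfies $\log t-1/t\le\psi(t)\le\log t$. Therefore
\[
\log\E Y^{-\vartheta}=\int_0^{f/2}\big[\psi(a+t)-\psi(a+t-\vartheta)\big]\,dt\le\frac f2\log\frac e\epsilon .
\]
Apply Markov's inequality and take a union bound over $T$, $F$ and $f$. With probability at least $1-e^{-k}$, all the sets $A$ in question satisfy
\[
\vartheta\log\frac1Y\le f\Big(\Lambda+1+\frac12\log\frac e\epsilon\Big)+3k .
\]
Since $1/\vartheta\le(1+\eta/3)\,2/n$, this gives (ii) when $\Lambda$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
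Put $h=\bar\beta-b$, which is supported on $\bar S\cup F$. Then $r=\bar Xh$ and
\[
\|h\|^2=\cL(b)=V(A)+\|b_A-\beta_A\|^2 .
\]
By (i), $(1-\delta)\|h\|^2\le\RSS(A)\le\|y-X_A\beta_A\|^2\le(1+\delta)V(A)$. This proves (a) and shows that $\|h\|\le2\sqrt{V(A)}$.

On the coordinates in $\bar S\cup F$, we have $\bar X^\top r=h+\xi$ with $\|\xi\|\le\delta\|h\|$. The left side vanishes on $A$, and $h=\beta$ on $S\setminus T$. This proves (b).

Finally, $\RSS(A\setminus D)-\RSS(A)$ is the minimum of $\|X(b-b')\|^2$ over $b'$ supported on $A\setminus D$. With (i), this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

We use the notation of Section~\ref{sec:upperproof} and work on the event of Lemma~\ref{lem:design}. Here $o(1)$ denotes a quantity that is as small as we need once $p/k$, $n/k$ and $N$ are large enough in terms of $\eta$.

\smallskip\noindent\textit{An invariant.} Call $A$ \emph{reduced} if no deletion lowers $\crit$. Let $u$ be the number of effects in $A$ of rank greater than $m_+$. We claim that every reduced set visited by the algorithm satisfies
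\begin{equation}\label{eq:invariant}
f\le\frac{16k}{\eta\Lambda},\qquad u\le\frac{C_1k}\Lambda,\qquad\text{where }C_1=\frac{32\,C_0^2(1+16/\eta)}{\eta^2}.
\end{equation}
This is true of the empty set. Each later reduced set $A$ contains at most one variable outside the previous one. So by induction we may assume that $f$ and $u$ exceed these bounds by at most one. Then $\delta=\delta_f$, $f/N$ and $u/N$ are all $o(1)$, and $|A|\le\eta n/8$.

Since $A$ is reduced, Lemma~\ref{lem:ls}(c) gives
\begin{equation}\label{eq:reduced}
b_j^2\ge\frac{\RSS(A)}{(1+\delta)x}\qquad\text{for all }j\in A .
\end{equation}
Applying Lemma~\ref{lem:ls}(c) again with $D=F$, we get
\[
\log\frac{\RSS(T)}{\RSS(A)}\ge\log\Big(1+\frac{1-\delta}{1+\delta}\cdot\frac fx\Big)\ge\Big(1+\frac{3\eta}4\Big)\frac fN .
\]
Comparing with Lemma~\ref{lem:design}(ii) gives the first bound in \eqref{eq:invariant}. In particular, $\delta^2\le C_0^2(1+16/\eta)k/n$.

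If $m_+<k$, then $c_{m_++1}>N$. So every effect of rank $j>m_+$ has $a_j^2\le V_{m_+}/N$, and
\begin{equation}\label{eq:Vlower}
V(A)\ge(1-u/N)V_{m_+}.
\end{equation}
(The last bound is trivial if $m_+=k$.) For each of the $u$ such effects in $A$, we therefore have $\beta_j^2\le(1+o(1))V(A)/N$. On the other hand, \eqref{eq:reduced} gives $b_j^2\ge(1+\eta-o(1))V(A)/N$. Hence $|b_j-\beta_j|\ge\frac\eta4\sqrt{V(A)/N}$. Lemma~\ref{lem:ls}(b) now gives $u\le64\delta^2N/\eta^2\le C_1k/\Lambda$. This closes the induction.

\smallskip\noindent\textit{Running time.} Every visited set has $\delta_f\le1/2$, hence $\RSS\ge n\sigma^2/2$. Also $\RSS(\emptyset)\le3V_0/2$. So $\crit$ can fall by at most $\log(3+3\,\SNR)$ in total, and each addition lowers it by at least $1/n$.

\smallskip\noindent\textit{The final set.} Let $A$ be the output, with residual $r$. Adding $j$ lowers $\RSS$ by at least $(X_j^\top r)^2/\|X_j\|^2$. Since the algorithm has stopped, every $j\in S\setminus T$ satisfies
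\[
(X_j^\top r)^2\le\|X_j\|^2\,\RSS(A)\Big(\frac1x+\frac1n\Big)\le(1+o(1))\frac{V(A)}x .
\]
Let $D$ be the set of $j\in S\setminus T$ with $a_j^2\ge(1+\eta/2)V(A)/x$. For $j\in D$ we have $|X_j^\top r-\beta_j|\ge\eta a_j/8$. By Lemma~\ref{lem:ls}(b),
\[
\|\beta_D\|^2\le C_\eta\frac kn\,V(A),\qquad\text{and hence}\qquad|D|\le C_\eta\frac k\Lambda .
\]
We claim that $\{1,\dots,m_-\}\subset T\cup D$. Otherwise, let $l\le m_-$ be the first rank outside $T\cup D$. Then $V(A)\le V_{l-1}+\|\beta_D\|^2$, so $V(A)\le(1+o(1))V_{l-1}$. Since $c_l\le(1-2\eta)N$,
\[
a_l^2=V_{l-1}\big(1-e^{-1/c_l}\big)\ge(1-o(1))\frac{V(A)}{(1-2\eta)N}\ge(1+\eta-o(1))\frac{V(A)}x .
\]
Thus $l\in D$, a contradiction. Together with \eqref{eq:invariant}, the claim proves (a). It also gives $V(A)\le V_{m_-}+\|\beta_D\|^2$. With \eqref{eq:Vlower} and Lemma~\ref{lem:ls}(b), this proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:lasso}}

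Here $n\asymp k\Lambda$, so $k=o(n)$, $n=o(p)$ and $\log(p/n)\sim\Lambda$. Let $0<\epsilon\le\nu$ be a small constant. Put $f_0=\lfloor\epsilon k\rfloor$ and $\delta=\delta_{f_0}$, so that $\delta^2=O(\epsilon)+o(1)$. We work on the event of Lemma~\ref{lem:design}(i), and use the function $G$ from \eqref{eq:G}.

Suppose that $|F|\le f_0$ and that $b$ minimizes the Lasso objective among vectors supported on $S\cup F$. Put $h=\bar\beta-b$ and $r=\bar Xh$. On $\bar S\cup F$, write $\bar X^\top r=h+\xi$ with $\|\xi\|\le\delta\|h\|$. The optimality conditions say that
\begin{equation}\label{eq:soft}
b_j=\mathrm{soft}_\lambda(\beta_j+\xi_j),\qquad j\in S\cup F,
\end{equation}
where $\mathrm{soft}_\lambda$ is soft thresholding. This map is $1$-Lipschitz, so $\|b-\mathrm{soft}_\lambda(\beta)\|\le\delta\|h\|$. It follows that
\begin{equation}\label{eq:lassoloss}
\|h\|^2=(1+O(\delta))G(\lambda),\qquad\|r\|^2=(1+O(\delta))G(\lambda),\qquad\|b_F\|\le\delta\|h\| .
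\end{equation}

\smallskip\noindent\textit{Part (a).} Let $\|\cdot\|_*$ be the root mean square of the $n$ largest absolute entries of a vector in $\R^p$. This norm is at most $\|\cdot\|_\infty$ and is $n^{-1/2}$-Lipschitz. Gordon's inequality \citep{Gordon} states that, for an $L$-Lipschitz norm and $g\sim\mathcal N(0,I_p)$,
\[
\E\min_{\|v\|=1}\|\sqrt n\,X^\top v\|_*\ge\E\|g\|_*-L\sqrt n .
\]
Here $L\sqrt n=1$ and $\E\|g\|_*\ge(1-o(1))\sqrt{2\log(p/n)}$. By Gaussian concentration, with probability tending to one,
\[
\|X^\top v\|_\infty^2\ge(1-o(1))\|v\|^2/N\qquad\text{for all }v\in\R^n .
\]
A Lasso solution has $\|X^\top r\|_\infty\le\lambda$. If it has at most $\epsilon k$ false variables, then \eqref{eq:lassoloss} gives $G(\lambda)\le(1+\eta/2)N\lambda^2$ for small $\epsilon$.

Let $j>m^{\las}((1+\eta)N)$, so that $G(a_j)>(1+\eta)Na_j^2$. The two monotonicity properties of $G$ give first $a_j<\lambda$, and then
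\[
a_j^2\le\frac{G(\lambda)}{(1+\eta)N}\le\frac{1+\eta/2}{1+\eta}\,\lambda^2 .
\]
By \eqref{eq:soft}, such an effect is selected only if $|\xi_j|\ge\eta\lambda/8$. Since $\|\xi\|^2=O(\delta^2N\lambda^2)$, this happens for $O(\delta^2N/\eta^2)$ indices. That is at most $\nu k$ for small $\epsilon$.

\smallskip\noindent\textit{Part (b).} Choose $\lambda$ with $G(\lambda)=(1-\eta/2)N\lambda^2$. Let $b$ minimize the Lasso objective among vectors with at most $f_0$ nonzero entries off $S$, and let $F$ be the set of those entries. Then \eqref{eq:soft} and \eqref{eq:lassoloss} hold. We show that $|F|<f_0$.

Let $\Pi$ be the projection on the span of $\bar X_{\bar S}$, which has dimension $k+1$ and is independent of the other columns. By the singular value bound and \eqref{eq:binom}, with probability at least $1-e^{-k}$, every $F\subset S^c$ of size $f_0$ satisfies
\[
\|\Pi X_F\|\le\frac{\sqrt{k+1}+\sqrt{f_0}+\sqrt{2f_0\Lambda+4k}}{\sqrt n}=(1+o(1))\sqrt{f_0/N}.
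\]
Suppose that $|F|=f_0$. Put $v=\mathrm{sgn}(b_F)/\sqrt{f_0}$ and $w=\bar X_{\bar S}h_{\bar S}$, so that $r=w-X_Fb_F$. The optimality conditions on $F$ and $v^\top b_F\ge0$ give
\[
\lambda\sqrt{f_0}=v^\top X_F^\top r\le\|\Pi X_F\|\,\|w\|+\delta\|b_F\|\le\lambda\sqrt{f_0}\,\Big(\sqrt{1-\eta/2}+O(\sqrt\epsilon)+o(1)\Big),
\]
where the last step uses \eqref{eq:lassoloss}. This is impossible for small $\epsilon$.

So $|F|<f_0$, and $b$ cannot be improved along any single coordinate. It therefore satisfies all the optimality conditions and is the Lasso solution, which is almost surely unique.

Finally, let $j\le m^{\las}((1-\eta)N)$, so that $G(a_j)\le(1-\eta)Na_j^2$. As before, this gives $a_j>\lambda$ and then $a_j^2\ge\lambda^2(1-\eta/2)/(1-\eta)$. By \eqref{eq:soft}, such an effect is missed only if $|\xi_j|\ge\eta\lambda/8$. This happens for at most $\nu k$ indices when $\epsilon$ is small. \qed

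\end{document}
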